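# Allocating Fixed Treatment Capacity Across Interconnected Sub-populations with Reciprocal Transmission

Claude

*Autonomous unpublished manuscript*

## Abstract

When treatment capacity is limited, an established epidemic can remain at a high prevalence although the same capacity could sustain a low one. For independent sub-populations this turns the allocation of capacity, approximately, into a knapsack problem. We study $n$ interconnected susceptible–infected–susceptible sub-populations, with capacities fixed in advance and the aim of minimising the long-term prevalence of an established epidemic. Transmission is assumed reciprocal, meaning that the transmission matrix is symmetric after rescaling its rows. Its pattern and strength are otherwise arbitrary.

We show that increasing every capacity by one third brings the epidemic down to, or below, every global minimiser of an explicit potential. The fraction one third is best possible, and it follows that a convex programme determines the budget needed to saturate the network within a factor $4/3$. We then give an algorithm that decides where to treat. Spending at most $75\varepsilon^{-2}M$, it achieves a prevalence within a factor $1+\varepsilon$, plus an additive error $\rho$, of the best attainable with budget $M$. Its running time is polynomial in the input length, $1/\varepsilon$, $1/\rho$ and a bound on the model parameters. Some excess budget is unavoidable unless P = NP. Without reciprocity, no constant multiple of the budget suffices, assuming also the Unique Games Conjecture.

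## 1 Introduction

A clinic or spraying team can treat only a limited number of hosts at once. This ceiling makes epidemic models bistable (Wang 2006), so that the capacity needed to bring prevalence down can greatly exceed the capacity needed to keep it down. When sub-populations infect one another, each tipping point depends on the state of the others. The value of an allocation then depends on the whole cascade that it sets off.

Rowthorn et al. (2009) and Ndeffo Mbah and Gilligan (2011) studied the deployment of treatment between two connected regions. Dangerfield et al. (2019) treated any number of independent susceptible–infected–susceptible (SIS) sub-populations with a fixed allocation. They found the capacity that saturates each one, that is, takes it to its full treatment equilibrium, and used these capacities as the weights of a knapsack problem. They left open the approximately optimal allocation among $n$ interconnected sub-populations, because the equilibria of the coupled model can no longer be listed.

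Existing methods for networks address different controls. If the planner buys per capita recovery rates, there is no bistability, and eradication is a convex spectral problem (Preciado et al. 2014; Ottaviano et al. 2018). Drakopoulos et al. (2014) limit the total curing rate in a stochastic model, but move it continually between hosts. The closest combinatorial problem is to tip a binary threshold network by partial incentives (Cordasco et al. 2015; Como et al. 2026). That problem is hard to approximate within $2^{\log^{1-\epsilon}n}$ even on undirected graphs, under a standard complexity assumption (Cordasco et al. 2015). We know of no earlier approximation guarantee for fixed capacities in the coupled SIS model.

We ask three questions.

- What replaces the knapsack weight when sub-populations are coupled?
- Can a provably good allocation be found without listing the equilibria?
- Which property of the network makes this possible?

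For an established epidemic on a reciprocal network, Theorem 1 answers the first question within a sharp factor $4/3$. Theorem 2 answers the second, at the price of a budget factor that is independent of the network. Theorem 3 shows, under complexity assumptions, that neither the extra budget nor reciprocity can simply be dropped.

Several ingredients come from other fields. Potentials like ours describe spatially coupled codes, where coupling along a long chain takes a recursion to the minimum of its potential (Kudekar et al. 2011; Yedla et al. 2014). Our comparison holds on every reciprocal network. Sharing each link between its endpoints is familiar from densest subgraph problems (Charikar 2000), and rounding all variables at a common quantile is familiar from submodular minimisation (Lovász 1983; Bach 2019).

## 2 Methods

### 2.1 Model

The infected proportion $I_i$ of sub-population $i$ satisfies

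$$\frac{dI_i}{dt}=(1-I_i)\sum_j\beta_{ij}I_j-\mu_iI_i-\eta_i\min(I_i,\gamma_i). \tag{1}$$

Here $B=(\beta_{ij})$ is non-negative, $\mu_i>0$ is the natural recovery rate, $\eta_i>0$ is the additional rate under treatment, and $\gamma_i\ge0$ is the proportion of hosts that can be treated at once. A diagonal $B$ gives the model of Dangerfield et al. (2019).

We call the network *reciprocal* if there are $\pi_i>0$ with

$$\pi_i\beta_{ij}=\pi_j\beta_{ji}\quad\text{for all }i,j. \tag{2}$$

This holds whenever $\beta_{ij}$ is the product of a positive susceptibility of $i$, a symmetric contact or dispersal kernel, and a positive size and infectivity of $j$. It also holds on any tree whose links transmit in both directions, at possibly different rates.

System (1) is cooperative, so the usual comparison results apply (Smith 1995). It has a largest equilibrium $I^\infty(\gamma)$, which is non-increasing in $\gamma$. Inequalities between vectors are componentwise throughout. The epidemic converges to $I^\infty(\gamma)$ if it is *established*, meaning that $I(0)\ge I^\infty(0)$. From any other initial state, $I^\infty(\gamma)$ is an upper bound on its long-term prevalence.

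Given weights $w_i\ge0$ summing to one, costs $c_i>0$ and a budget $M$, put

$$J(\gamma)=\sum_iw_iI_i^\infty(\gamma),\qquad J^*(M)=\inf\{J(\gamma):c\cdot\gamma\le M\}. \tag{3}$$

For sub-populations of size $N_i$ and cost $k_i$ per host, one takes $w_i\propto N_i$ and $c_i=k_iN_i$.

Dividing the right side of equation $i$ by $\mu_i$ preserves the equilibria and reciprocity, so we take $\mu_i=1$. After this scaling, let $L\ge1$ be an integer bounding all $\eta_i$, all row sums of $B$ and, for a reciprocal network, all ratios $\pi_i/\pi_j$.

The force of infection that holds sub-population $i$ at prevalence $s<1$ is

$$\psi_i(s,\gamma_i)=\frac{s+\eta_i\min(s,\gamma_i)}{1-s}. \tag{4}$$

It is strictly increasing in $s$, and equilibria solve $(Bx)_i=\psi_i(x_i,\gamma_i)$. We call $x\in[0,1)^n$ a *subsolution* if $(Bx)_i\ge\psi_i(x_i,\gamma_i)$ for all $i$. The solution starting from a subsolution is non-decreasing, so every subsolution satisfies $x\le I^\infty(\gamma)$.

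### 2.2 Model Analysis

In this section the network is reciprocal. We first bound the effect of bistability. We then construct an allocation in two parts, one that carries the epidemic past its tipping points and one that holds it down afterwards.

#### 2.2.1 The Capacity Needed to Saturate a Network

Define the potential

$$H_\gamma(x)=\sum_i\pi_i\int_0^{x_i}\psi_i(s,\gamma_i)\,ds-\frac12\sum_{i,j}\pi_i\beta_{ij}x_ix_j,\qquad x\in[0,1)^n. \tag{5}$$

It tends to infinity as any $x_i\to1$, so it has a global minimiser. By (2), its partial derivatives are $\pi_i[\psi_i(x_i,\gamma_i)-(Bx)_i]$. These are non-positive when $x_i=0$, so every minimiser is an equilibrium. For $n=1$, choosing the minimiser is Maxwell's equal-area rule.

**Theorem 1.** *On a reciprocal network, every global minimiser $a$ of $H_\gamma$ satisfies*

$$I^\infty(\tfrac43\gamma)\le a\le I^\infty(\gamma).$$

*The constant $4/3$ cannot be reduced.*

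We prove a version that tolerates a small external force of infection.

**Lemma 1.** *Let $a$ minimise $H_\gamma$ and let $h\ge0$. If $x\in[0,1)^n$ satisfies $(Bx)_i+h\ge\psi_i(x_i,\frac43\gamma_i)$ for all $i$, then $x_i\le a_i+(150nLh)^{1/3}$ for all $i$.*

*Proof.* Let $d=(x-a)^+$ and suppose $d\ne0$. Fix $i$ with $d_i>0$ and omit the index. Put

$$\xi=\frac d{1-a},\qquad v=\frac{(\gamma-a)^+}{1-a},\qquad m=1+\psi(a,\gamma).$$

For $0\le t<1$, substitution in (4) gives

$$\psi(a+(1-a)t,\gamma)-\psi(a,\gamma)=\frac{mt+\eta\min(t,v)}{1-t}. \tag{6}$$

Also $\min(x,\frac43\gamma)-\min(a,\gamma)\ge(1-a)\min(\xi,\frac43v)$. Since $Bd\ge Bx-Ba$ and $a$ is an equilibrium, the same substitution gives

$$(Bd)_i+h\ge G:=\frac{m\xi+\eta\min(\xi,\frac43v)}{1-\xi}=\frac{p\xi+\frac43q}{1-\xi}. \tag{7}$$

Here $(p,q)$ is $(m+\eta,0)$ or $(m,\eta v)$, according to which term attains the minimum. In either case $G\ge\xi$, and the numerator in (6) is at most $pt+q$.

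By Lemma A in Appendix A there is $z\in(0,1)$ such that, with $\ell=-\log(1-z)$,

$$\ell-z=\tfrac34\xi\ell,\qquad z\le\tfrac32\xi,\qquad 4z-3\xi\ge2(1-\xi)\ell+\xi^3/50. \tag{8}$$

Set $\kappa_i=z_i/\xi_i$ and $e_i=\kappa_id_i=(1-a_i)z_i$, with $e_i=0$ where $d_i=0$. Then

$$\int_a^{a+e}[\psi(s,\gamma)-\psi(a,\gamma)]\,ds\le(1-a)[p(\ell-z)+q\ell]=\tfrac34(1-a)(1-\xi)\ell G. \tag{9}$$

Because all $\kappa_i\le\frac32$, we have $\kappa_i\kappa_j\ge\frac32(\kappa_i+\kappa_j)-\frac94$. Summing over the support of $d$ and using (2),

$$\frac12\sum_{i,j}\pi_i\beta_{ij}e_ie_j\ge\frac38\sum_i\pi_i(1-a_i)(4z_i-3\xi_i)(Bd)_i. \tag{10}$$

Since $a$ is an equilibrium, $H_\gamma(a+e)-H_\gamma(a)$ is the $\pi$-weighted sum of the left sides of (9), minus the left side of (10). By (8), $0<4z_i-3\xi_i\le3\xi_i$. Combining (7)–(10), and using $G_i\ge\xi_i\ge d_i$,

$$0\le H_\gamma(a+e)-H_\gamma(a)\le\frac38\sum_i\pi_i(1-a_i)\Big(3\xi_ih-\frac{G_i\xi_i^3}{50}\Big)\le\frac38\sum_i\pi_id_i\Big(3h-\frac{d_i^3}{50}\Big).$$

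If $d_k$ is the largest entry of $d$, it follows that $\pi_kd_k^4\le150hd_k\sum_i\pi_i$. Hence $d_k^3\le150nLh$. ∎

*Proof of Theorem 1.* The first inequality is Lemma 1 with $h=0$. The second holds because $a$ is an equilibrium.

For sharpness take $n=1$, $\pi=\eta=1$, $\beta=1+\sigma$ and $\gamma=3\sigma^2/(16-8\sigma)$, with $\sigma>0$ small. Then

$$H_\gamma(x)\ge\frac{x^3}3-\frac{\sigma x^2}2+\int_0^x\min(s,\gamma)\,ds.$$

For $x\le\gamma/\sigma$ the integral is at least $\sigma x^2/2$. For $x\ge\gamma/\sigma$ it is at least $\gamma x(1-\sigma/2)=3\sigma^2x/16$, so $H_\gamma(x)\ge\frac x3(x-\frac34\sigma)^2$. Thus $a=0$ is a minimiser. For any fixed $C<4/3$ and small $\sigma$, however, $C\gamma\le\sigma^2/(4\beta)$. The point $\sigma/(2\beta)$ is then a subsolution for capacity $C\gamma$, so $I^\infty(C\gamma)>0$. ∎

Let $C_T=I^\infty(\mathbf 1)$ be the full treatment equilibrium. An allocation *saturates* the network if $I^\infty(\gamma)=C_T$. When $C_T=0$, this is eradication.

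**Corollary 1.** *On a reciprocal network, the set $\mathcal K$ of allocations for which $C_T$ minimises $H_\gamma$ is convex. The infimum $M_{\rm sat}$ of the costs of saturating allocations satisfies*

$$\min_{\gamma\in\mathcal K}c\cdot\gamma\ \le\ M_{\rm sat}\ \le\ \tfrac43\min_{\gamma\in\mathcal K}c\cdot\gamma.$$

*Proof.* We always have $I^\infty\ge C_T$. By Theorem 1, therefore, $\mathcal K$ contains every saturating allocation, and $\frac43\gamma$ saturates whenever $\gamma\in\mathcal K$. If $\gamma\in\mathcal K$, then $C_T$ is an equilibrium for both $\gamma$ and $\mathbf 1$, which forces $\gamma\ge C_T$. Hence

$$\mathcal K=\{\gamma\ge C_T:\ H_\gamma(x)\ge H_{\mathbf 1}(C_T)\text{ for all }x\}.$$

This set is closed and convex, because $H_\gamma(x)$ is continuous and concave in $\gamma$. ∎

#### 2.2.2 A Linear Programme for a Limited Budget

When saturation is unaffordable, the final state must be chosen as well. Fix $\rho\in(0,1]$ and put

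$$K=\lceil10^6nL^4\rho^{-3}\rceil,\qquad h=36L^3/K,\qquad\mathcal G=\{1/K,\dots,(K-1)/K\}.$$

We replace the final prevalence of $i$ by a random variable $X_i$ with values in $\mathcal G$. The unknowns of the programme are listed in Table 1.

**Table 1** Unknowns of the linear programme, all non-negative, with $k,s,t\in\mathcal G$

| Unknown | Interpretation |
|---|---|
| $p_i(k)$ | The probability distribution of $X_i$ |
| $p_{ij}(k,t)$, $i<j$ | A distribution of $(X_i,X_j)$ with marginals $p_i$ and $p_j$ |
| $y_i(k)$ | The capacity of $i$ when $X_i=k$, multiplied by $p_i(k)$ |
| $r_{ij}(s,t)$ | The probability that $i$ falls to $s$ and $j$ later falls to $t$ |

The pair distributions need not come from a joint distribution of all the $X_i$. Every expectation below involves at most two of them. Write $\mathbb E[X;A]=\mathbb E[X1_A]$, $q_i(s)=\Pr(X_i\le s)$ and $U_i=\sum_ky_i(k)$.

We minimise $\sum_iw_i\mathbb EX_i$ subject to $c\cdot U\le\frac43M$ and the following constraints, for all indices including $i=j$:

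$$r_{ij}(s,t)+r_{ji}(t,s)=\Pr(X_i\le s,\ X_j\le t), \tag{11}$$

$$hp_i(k)+\sum_j\beta_{ij}\mathbb E[X_j;X_i=k]\le\frac{kp_i(k)+\eta_i\min(kp_i(k),y_i(k))}{1-k}, \tag{12}$$

$$\sum_j\beta_{ij}\Big(\mathbb E[X_j;X_i\le s]+\frac1K\sum_tr_{ij}(s,t)\Big)\le\frac{sq_i(s)+\eta_i\min\big(sq_i(s),\sum_{k\le s}y_i(k)\big)}{1-s}. \tag{13}$$

Constraint (12) says that the final prevalence can be held, and (13) says that each level on the way can be passed. Each minimum amounts to two linear inequalities, so this is a linear programme with $O(n^2K^2)$ variables and constraints.

**Lemma 2.** *The programme is feasible, and its value is at most $J^*(M)+\rho/4$.*

*Proof.* Let $c\cdot\gamma\le M$. Start from $x=\mathbf 1$. For as long as possible, lower some coordinate $x_i$ to $s=x_i-1/K$, a move being allowed if, just before it,

$$(Bx)_i+h\le\psi_i(s,\tfrac43\gamma_i). \tag{14}$$

Every coordinate moves at least once, because $\psi_i(1-1/K,\cdot)\ge K-1\ge L+h$. None reaches zero, because $h>0$. The process therefore ends at some $\hat a\in\mathcal G^n$.

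Take $X=\hat a$ with certainty, $y_i(\hat a_i)=\frac43\gamma_i$, and all other $y_i(k)=0$. Suppose that $i$ moves to $s$ and $j$ moves to $t$ at some time. Set $r_{ij}(s,t)$ to $1$, $0$ or $\frac12$ according as the first move is earlier than, later than or the same as the second. Otherwise set it to zero. Then (11) holds. Inequality (14) at the last move of $i$ gives (12). For $s\ge\hat a_i$, the bracket in (13) is at most the value of $x_j$ just before $i$ moves to $s$, so (14) gives (13). For $s<\hat a_i$ both sides vanish.

As no further move is allowed, the vector $x=\hat a-\mathbf 1/K$ satisfies $(Bx)_i+2h\ge\psi_i(x_i,\frac43\gamma_i)$. By Lemma 1,

$$\hat a_i\le I_i^\infty(\gamma)+(300nLh)^{1/3}+1/K\le I_i^\infty(\gamma)+\rho/4.$$

Taking the weighted sum and then the infimum over $\gamma$ proves the lemma. ∎

From now on, fix an optimal solution and numbers $\delta\in(0,\frac12)$ and $\lambda\in(0,1]$.

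#### 2.2.3 How Much Capacity Is Needed to Pass the Tipping Points?

Put $\alpha_i=\min\{k:q_i(k)\ge\delta\}$ and $V_i=U_i/\delta$. The next lemma extracts from the pair distributions a statement about the whole network. It will show that no excess of infection above our target can sustain itself.

**Lemma 3.** *For every non-zero $d\in[0,1)^n$ there is an $i$ with $d_i>0$ and*

$$(Bd)_i\le\frac{d_i+\eta_i\min(d_i,2V_i)}{1-\max(d_i,\alpha_i)}. \tag{15}$$

*Proof.* Extend $r_{ij}$ to $s,t\in(0,1)$ by rounding both arguments down to multiples of $1/K$, with value zero if either is below $1/K$. Then (11) and (13) hold for all such $s,t$, with $\int_0^1r_{ij}(s,t)\,dt$ in place of $K^{-1}\sum_tr_{ij}(s,t)$.

Define the random share

$$\sigma_{ij}(s,t)=\begin{cases}r_{ij}(s,t)/\Pr(X_i\le s,X_j\le t)&\text{if }X_i\le s\text{ and }X_j\le t,\\ 1\{s/X_i>t/X_j\}&\text{otherwise.}\end{cases}$$

For almost all $(s,t)$ we have $\sigma_{ij}(s,t)+\sigma_{ji}(t,s)=1$ almost surely.

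Choose an event $A_i$ of probability exactly $\delta$ with $\{X_i<\alpha_i\}\subseteq A_i\subseteq\{X_i\le\alpha_i\}$, using an independent coin for each $i$ to break ties. Let $A_i(s)=A_i$ for $s<\alpha_i$, and $A_i(s)=\{X_i\le s\}$ otherwise. In both cases $A_i(s)$ contains $\{X_i\le s\}$ and has probability at least $\delta$. Put $\bar\sigma_{ij}(s,t)=\mathbb E[\sigma_{ij}(s,t)\mid A_i(s)]$.

Although the two ends of a link condition on different events, we claim that for almost all $(s,t)$,

$$\bar\sigma_{ij}(s,t)+\bar\sigma_{ji}(t,s)\ge1. \tag{16}$$

Exchanging $(i,s)$ and $(j,t)$ if necessary, we may assume that $\Pr(A_i(s))\ge\Pr(A_j(t))$ and that one of the following holds:

- $s\ge\alpha_i$;
- $s<\alpha_i$, $t<\alpha_j$ and $s/\alpha_i>t/\alpha_j$.

On $A_i(s)\setminus A_j(t)$ we have $X_j>t$. On this event, the first case gives $s/X_i\ge1>t/X_j$, and the second gives $s/X_i\ge s/\alpha_i>t/\alpha_j\ge t/X_j$. Hence $\sigma_{ij}(s,t)=1$ there. On $A_i(s)\cap A_j(t)$ the two shares sum to one. Therefore

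$$\mathbb E[\sigma_{ij}(s,t);A_i(s)]+\mathbb E[\sigma_{ji}(t,s);A_j(t)]\ge\Pr(A_i(s)).$$

Dividing by $\Pr(A_i(s))\ge\Pr(A_j(t))$ proves (16).

Next we bound the load $\Lambda_i(s)=\sum_j\beta_{ij}\int_0^1\bar\sigma_{ij}(s,t)\,dt$. The event $\{X_i\le s\}$ contributes exactly the left side of (13) to $\Pr(A_i(s))\Lambda_i(s)$. The rest of $A_i(s)$ consists of the events $A_i\cap\{X_i=k\}$ with $s<k\le\alpha_i$. On such an event $\int_0^1\sigma_{ij}(s,t)\,dt\le sX_j/k$. By (12), its contribution is at most

$$\frac{sp'+\eta_i\min(sp',y_i(k))}{1-\alpha_i},\qquad p'=\Pr(A_i\cap\{X_i=k\}).$$

Adding the contributions and dividing by $\Pr(A_i(s))\ge\delta$ gives

$$\Lambda_i(s)\le\frac{s+\eta_i\min(s,V_i)}{1-\max(s,\alpha_i)}.$$

Finally, integrate (16) over $(0,d_i)\times(0,d_j)$, multiply by $\pi_i\beta_{ij}$ and sum. By (2),

$$\sum_i\pi_id_i(Bd)_i\le2\sum_i\pi_i\int_0^{d_i}\Lambda_i(s)\,ds\le\sum_i\pi_id_i\,\frac{d_i+\eta_i\min(d_i,2V_i)}{1-\max(d_i,\alpha_i)}.$$

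Thus (15) holds for some $i$ in the support of $d$. ∎

#### 2.2.4 Which Sub-populations Should Be Held Under Full Treatment?

For $\theta\in[0,1)$ let $X_i(\theta)=\min\{k:q_i(k)>\theta\}$ be the quantile function of $X_i$. Define

$$Y_i=\frac{(1+\lambda)X_i}{1+\lambda X_i},\qquad Z_i=\lambda X_i^2,$$

both as random variables and as functions of $\theta$. They are increasing in $X_i$, and $Y_i+Z_i\le(1+\lambda)X_i$. We regard $Z$ as a reservoir of infection that cannot be treated. It prevents the construction from selecting a low equilibrium that the epidemic could not reach.

For a set $S$ of fully treated sub-populations, put $\tau_i=\eta_i1\{i\in S\}$. For $z\in[0,1]^n$, let $P(S,z)$ be the greatest fixed point of the order-preserving map of $\mathcal G^n$ given by

$$x\mapsto\Big(\min\Big\{s\in\mathcal G:\frac{(1+\tau_i)s}{1-s}\ge(B(x+z))_i\Big\}\Big)_i.$$

The map is well defined because $K-1\ge2L$. Iterating from the top finds $P(S,z)$ in at most $nK$ steps, and shows that it is non-decreasing in $z$ and non-increasing in $S$. The vector $P=P(S,z)$ satisfies

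$$(B(P+z))_i\le\frac{(1+\tau_i)P_i}{1-P_i}\le(B(P+z))_i+h. \tag{17}$$

To check the second inequality, let $s=P_i-1/K$. Then $(1+\tau_i)s/(1-s)\le(B(P+z))_i\le2L$, so $1-s\ge1/(3L)$. Also $1-P_i\ge(1-s)/2$. Replacing $s$ by $P_i$ therefore increases the fraction by $(1+\tau_i)/[K(1-s)(1-P_i)]\le36L^3/K=h$.

Now let $\theta$ run from $0$ to $1$, and define successively

$$S(\theta)=\Big\{i:\int_0^\theta P_i(\theta')\,d\theta'<(1+\lambda)U_i\Big\},\qquad P(\theta)=P(S(\theta),Z(\theta)). \tag{18}$$

One may view $\theta$ as indexing copies of the network, with each sub-population treated in the least infected copies until its allowance is spent. This is the priority rule of Rowthorn et al. (2009), applied between copies.

All these functions are constant between breakpoints, at which a quantile jumps or a sub-population leaves $S$. There are at most $nK$ breakpoints. The sets $S(\theta)$ decrease, and $P(\theta)$ is non-decreasing.

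**Lemma 4.** *For every $i$,*

$$\int_0^1P_i(\theta)1\{i\in S(\theta)\}\,d\theta\le(1+\lambda)U_i,\qquad\int_0^1P_i(\theta)\,d\theta\le(1+\lambda)\mathbb EX_i.$$

*Proof.* The first inequality follows from (18). For the second, let $A$ be an event of probability $\theta$ on which $X_i$ takes its lowest values, with ties broken independently. When $X_i=k$,

$$\frac{(1+\lambda)(1-Y_i)}{1-k}=\frac{Y_i}k\le1+\lambda.$$

Multiply (12) by $(1+\lambda)(1-Y_i)\Pr(A\mid X_i=k)$ and sum over the $k$ with $p_i(k)>0$. Using $Y_j+Z_j\le(1+\lambda)X_j$, we obtain

$$h\,\mathbb E[1-Y_i;A]+\sum_j\beta_{ij}\mathbb E[(1-Y_i)(Y_j+Z_j);A]\le\mathbb E[Y_i;A]+\eta_i\min\big(\mathbb E[Y_i;A],(1+\lambda)U_i\big).$$

By the rearrangement inequality, the expected product of $(1-Y_i)1_A$ and $Y_j+Z_j$ is smallest when the two are oppositely ordered, as they are when written as functions of $\theta$. With $F_i(\theta)=h+(B(Y(\theta)+Z(\theta)))_i$, this gives

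$$\int_0^\theta[(1-Y_i)F_i-Y_i]\le\eta_i\min\Big(\int_0^\theta Y_i,\ (1+\lambda)U_i\Big). \tag{19}$$

Let $D(\theta)=\int_0^\theta(P-Y)$. We show by induction that $D\le0$ at the right endpoint $\theta$ of each interval between breakpoints. A superscript minus denotes a value on that interval.

By (17), the integral

$$\int_0^\theta\big[(1-P_i)\big(h+(B(P+Z))_i\big)-P_i\big]$$

is at least $\eta_i\int_0^\theta P_i$ if $i\in S^-$, and at least $\eta_i(1+\lambda)U_i$ otherwise. Subtracting (19) gives, in both cases,

$$\int_0^\theta(1-P_i)(B(P-Y))_i-\int_0^\theta(1+F_i)(P_i-Y_i)\ge\tau_i^-D_i(\theta).$$

Both $P_i$ and $F_i$ are non-decreasing, and $D\le0$ at all earlier breakpoints. Summation by parts shows that the first integral is at most $(1-P_i^-)(BD(\theta))_i$ and that the second is at least $(1+F_i^-)D_i(\theta)$. Hence

$$(1+\tau_i^-+F_i^-)D_i(\theta)\le(1-P_i^-)(BD(\theta))_i.$$

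Suppose that $\max_jD_j(\theta)/P_j^-$ is positive and is attained at $i$. By the first inequality of (17), the right side is then at most $(1+\tau_i^-)D_i(\theta)$. This is impossible because $F_i^-\ge h>0$, and the induction is complete.

At $\theta=1$ we obtain $\int_0^1P_i\le\mathbb EY_i\le(1+\lambda)\mathbb EX_i$. ∎

#### 2.2.5 The Allocation Algorithm

The two parts are combined by setting

$$\hat\gamma_i(\theta)=4V_i+\frac{P_i(\theta)}\lambda1\{i\in S(\theta)\}. \tag{20}$$

**Lemma 5.** *If $\delta\le\theta<1$, then $I^\infty(\hat\gamma(\theta))\le P(\theta)$.*

*Proof.* Omit $\theta$. Put $x=I^\infty(\hat\gamma)$, $b=(P+Z)/\lambda$ and $d=(x-b)^+$. We first show that $d=0$.

Take any $i$ with $d_i>0$, and let $y=x_i-P_i/\lambda$. Since $X_i(\theta)\ge\alpha_i$, we have $y\ge d_i+\alpha_i^2$. Since $x_i>P_i>0$, inequality (17) gives

$$(Bb)_i<\frac{(1+\tau_i)P_i/\lambda}{1-x_i}.$$

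Subtract this from $(Bx)_i=\psi_i(x_i,\hat\gamma_i)$ and use (20):

$$(Bd)_i>\frac{y+\eta_i\min(y,4V_i)}{1-x_i}\ge\frac{y+\eta_i\min(y,4V_i)}{1-y}. \tag{21}$$

Write $m=\max(d_i,\alpha_i)$. We have

$$\frac y{1-y}\ge\frac{d_i}{1-m}\qquad\text{and}\qquad\frac2{1-y}\ge\frac1{1-m}.$$

Both are clear if $y\ge\alpha_i$. Otherwise $m=\alpha_i$, and they follow from $y(1-\alpha_i)\ge y-\alpha_i^2\ge d_i$ and $1-y\le1-\alpha_i^2\le2(1-\alpha_i)$. Thus (21) contradicts (15) for every $i$ with $d_i>0$. By Lemma 3, $d=0$.

Let $\kappa_0$ be the least number with $x\le\kappa_0(P+Z)$, and put $\kappa=\max(\kappa_0,1)$. We have just shown that $\kappa\le1/\lambda$, so $\hat\gamma_i\ge\kappa P_i$ for $i\in S$. Whenever $\kappa P_i<1$, inequality (17) gives

$$\psi_i(x_i,\hat\gamma_i)=(Bx)_i\le\frac{\kappa(1+\tau_i)P_i}{1-P_i}\le\psi_i(\kappa P_i,\hat\gamma_i).$$

Hence $x\le\kappa P$. All entries of $Z$ are positive, so $\kappa_0<\kappa$. This forces $\kappa=1$. ∎

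**Allocation algorithm.** Given $M$ and $\varepsilon,\rho\in(0,1]$:

1. Solve the linear programme of Sect. 2.2.2.
2. With $\lambda=\varepsilon/2$ and $\delta=\varepsilon/8$, compute $S(\theta)$ and $P(\theta)$ from (18).
3. Return the cheapest of the allocations $\hat\gamma(\theta)$ with $\delta\le\theta<2\delta$.

## 3 Results

### 3.1 Performance of the Algorithm

**Theorem 2.** *For every reciprocal network with rational data, every rational budget $M\ge0$ and all rational $\varepsilon,\rho\in(0,1]$, the algorithm returns an allocation $\hat\gamma$ with*

$$c\cdot\hat\gamma\le75\,\varepsilon^{-2}M,\qquad J(\hat\gamma)\le(1+\varepsilon)J^*(M)+\rho.$$

*Its running time is polynomial in the input length, $L$, $1/\varepsilon$ and $1/\rho$.*

*Proof.* By (20) and Lemma 4, the average cost of $\hat\gamma(\theta)$ over $[\delta,2\delta)$ is at most

$$\Big(\frac4\delta+\frac{1+\lambda}{\lambda\delta}\Big)c\cdot U\le\frac8\varepsilon\Big(5+\frac2\varepsilon\Big)\frac43M\le\frac{75M}{\varepsilon^2}.$$

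The cheapest allocation costs no more than this average. Because $P$ is non-decreasing, Lemmas 5, 4 and 2 give, for each such $\theta$,

$$J(\hat\gamma(\theta))\le w\cdot P(\theta)\le\frac1{1-2\delta}\int_0^1w\cdot P\le\frac{1+\lambda}{1-2\delta}\Big(J^*(M)+\frac\rho4\Big).$$

The factor $(1+\varepsilon/2)/(1-\varepsilon/4)$ is at most $1+\varepsilon$, which proves the second bound.

The linear programme has polynomial size. Step 2 computes at most $nK+1$ fixed points on the grid. Each new breakpoint is either a value $q_i(k)$ or is obtained by rational arithmetic with one division by a grid value, so all bit lengths remain polynomial. ∎

The approximation factors do not depend on $n$, the costs, the strength of coupling or the distance from the epidemic threshold.

### 3.2 Identical Sub-populations

Suppose that $B$ is symmetric with all row sums equal to $\beta$, that $\eta_i=\eta$, and that $c_i=1$. Let $\gamma_C$ be the threshold capacity for saturating an established epidemic in one isolated population with rates $\beta$ and $\eta$. This is the knapsack weight of Dangerfield et al. (2019).

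**Corollary 2.** *Under these assumptions, $\frac34n\gamma_C\le M_{\rm sat}\le n\gamma_C$.*

*Proof.* Under a uniform allocation, the solution starting from $\mathbf 1$ stays uniform and follows the isolated model. This gives the upper bound and shows that $C_T$ is uniform.

Now take $\pi_i=1$, and let $\gamma$ be a saturating allocation with mean $\bar\gamma$. By concavity, $H_\gamma(s\mathbf 1)/n$ is at most the potential of the isolated population with capacity $\bar\gamma$. Equality holds at $s\mathbf 1=C_T$, since $\gamma\ge C_T$. As $C_T$ minimises $H_\gamma$, its common entry minimises the isolated potential. Theorem 1 then gives $\frac43\bar\gamma\ge\gamma_C$. ∎

No pattern of symmetric contacts, and no uneven distribution of capacity, can therefore save more than a quarter of the cost of saturation.

### 3.3 Limits on Efficient Allocation

For constants $R,C\ge1$, call an algorithm an *$(R,C)$-algorithm* if it returns an allocation with $c\cdot\gamma\le CM$ and $J(\gamma)\le RJ^*(M)+\rho$, in time polynomial in the input length, $L$ and $1/\rho$. Theorem 2 gives a $(1+\varepsilon,75\varepsilon^{-2})$-algorithm for reciprocal networks.

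**Theorem 3.**

*(a) Unless P = NP, there is no $(R,1.001)$-algorithm for reciprocal networks, for any $R$.*

*(b) An $(R,C)$-algorithm for arbitrary networks would give a polynomial-time $10C$-approximation for minimum feedback arc set.*

The proof is in Appendix B. Under the Unique Games Conjecture, approximating minimum feedback arc set within any constant is NP-hard (Guruswami et al. 2011). A recent preprint (OpenAI 2026) announces this hardness without the conjecture for directed feedback vertex set, which is equivalent for approximation (Even et al. 1998).

## 4 Discussion

We have shown that an approximately optimal fixed allocation on a reciprocal network can be found without knowing its equilibria. Reciprocity is used in two places, Lemmas 1 and 3. In both, it lets the transmission along a link be shared between its two ends. In a general directed network the planner must instead decide where to break the cycles of infection, and Theorem 3(b) shows that this difficulty is real.

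The allocation (20) separates two purposes of capacity. Its first term deals with infection that sustains itself. Its second term holds a selected set of sub-populations under full treatment against the infection that remains. The candidate sets $S(\theta)$ are nested, so the planner chooses a position on a single priority list. By Lemma 2, the linear programme also supplies a lower bound against which any other proposed allocation can be assessed.

The results have several limitations. The benchmark $J^*$ concerns an established epidemic, or equivalently the worst initial state. Our upper bound on prevalence holds from every initial state, but an outbreak caught early may be controllable much more cheaply. The constant $4/3$ is sharp, whereas the constant $75$ and the grid size have not been optimised. Theorem 2 establishes tractability, and we have not tested the algorithm numerically.

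It remains open whether the budget factor must grow as $\varepsilon\to0$, and whether a polylogarithmic factor suffices without reciprocity. Models with temporary immunity need different arguments, because they are not cooperative.

## 5 Appendix

### A A Scalar Inequality

**Lemma A.** *For every $\xi\in(0,1)$ there is $z\in(0,1)$ satisfying (8), where $\ell=-\log(1-z)$.*

*Proof.* With $z=1-e^{-\ell}$, the ratio $z/\ell$ runs continuously from $1$ to $0$ as $\ell$ runs over $(0,\infty)$. Choose $\ell$ with $z/\ell=1-\frac34\xi$. This is the first statement of (8). Since $z/\ell\ge1-\ell/2$, we have $\ell\ge\xi$.

Let $f(\ell)=6-4\ell+\ell^2-(6+2\ell)e^{-\ell}$. Substitution gives

$$\tfrac32\xi-z=\frac{f'(\ell)}{2\ell},\qquad4z-3\xi-2(1-\xi)\ell=\frac{2f(\ell)}{3\ell}.$$

Now $f(0)=f'(0)=f''(0)=0$ and $f'''(\ell)=2\ell e^{-\ell}$. Hence $f'\ge0$, the ratio $f(\ell)/\ell$ is increasing, and $f(\xi)\ge\xi^4/(12e)$. The first expression is therefore non-negative, and the second is at least $\xi^3/(18e)\ge\xi^3/50$. ∎

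### B Proof of Theorem 3

In both parts all $\eta_i$ equal $\eta$, and we write $u_i=\eta\gamma_i$. At an equilibrium, the net growth $(1-x_i)(Bx)_i-x_i$ equals $\min(\eta x_i,u_i)$. If it is less than $u_i$, it must therefore equal $\eta x_i$.

**Part (a).** Take a graph with $m$ edges and no isolated vertices, and a small constant $\sigma>0$ depending on $R$. Create a sub-population for each vertex $v$ and each edge $e$. Put $\beta_{vv}=2$ and $\beta_{ee}=3$. For $v\in e$, put $\beta_{ev}=2$ and $\beta_{ve}=\sigma/m$. All other rates are zero. The network is reciprocal, with $\pi_e=1$ and $\pi_v=2m/\sigma$.

Let $\eta=8/\sigma$, $w_e=1/m$ and $w_v=0$, and let the cost be

$$\sum_eu_e+\frac{20}3\sum_v\deg(v)u_v.$$

An edge population at prevalence $s$, with external force of infection $F\in[0,2]$, has net growth

$$g(F)-3\Big(s-\frac{2-F}6\Big)^2,\qquad g(F)=\frac14+\frac56F+\frac{(F-1)^2}{12}. \tag{22}$$

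Suppose that some cut leaves $k$ edges uncut. Give $u_v=\frac18+2\sigma$ to the vertices on one side, and nothing to the others. The net growth of a vertex is at most $x_v-2x_v^2+\sigma$. At any equilibrium, the treated vertices therefore have $x_v\le\sigma$ and the others have $x_v\le\frac12+\sigma$. Give $u_e=g(F)+5\sigma$ to each edge with $F$ untreated endpoints. Then $x_e\le\sigma$ for every edge. This achieves $J\le\sigma$ at cost at most

$$M_k=\frac{23m+k}{12}+32\sigma m.$$

Conversely, take any allocation and let $x=I^\infty(\gamma)$. If $u_v>\frac18$, put $y_v=0$. Otherwise let $y_v\in[\frac12,1]$ solve $y_v(1-y_v)=2u_v$. Put $F_e=\sum_{v\in e}y_v$.

Consider the vector equal to $y_v/2$ at each vertex, $s$ at one edge $e$, and zero at the other edges. It satisfies the subsolution inequalities except possibly at $e$. For $s>x_e$ it cannot be a subsolution, so (22) gives $u_e\ge g(F_e)-3x_e$. The cost is therefore at least

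$$\sum_e\Big[\frac14+\frac56\sum_{v\in e}(y_v+8u_v)+\frac{(F_e-1)^2}{12}\Big]-3mJ(\gamma).$$

We have $y_v+8u_v\ge1$ when $y_v=0$, and $y_v+8u_v\ge1+(1-y_v)$ otherwise. Raising a positive $y_v$ to $1$ increases each incident term $(F_e-1)^2/12$ by at most $(1-y_v)/6$. If the cut defined by $\{v:u_v>\frac18\}$ leaves $k'$ edges uncut, it follows that the cost is at least

$$\frac{23m+k'}{12}-3mJ(\gamma).$$

Run an $(R,1.001)$-algorithm with $\rho=\sigma$ and budgets $M_0,\dots,M_m$. For the optimal $k$, it produces a cut with $k'\le k+0.024m+O(R\sigma m)$. For small $\sigma$ this is at most $k+0.025m$. A maximum cut has at least $m/2$ edges, so we obtain a $0.95$-approximation to maximum cut. Any ratio above $16/17$ is NP-hard (Håstad 2001).

**Part (b).** Take a loopless directed graph on $n$ vertices whose minimum feedback arc set has size $\phi\ge1$. Put $\beta_{ij}=4$ for each arc $j\to i$, and zero otherwise. Let $\eta=32n^3$ and $w_i=1/n$, and let the cost be $\sum_iu_i$.

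Order the vertices so that $\phi$ arcs point backwards. Give $u_i=4b_i+1/n$, where $b_i$ counts the backward arcs entering $i$. Consider any equilibrium. If all earlier vertices have prevalence at most $4n/\eta$, then the net growth of $i$ is at most $4b_i+1/(2n)<u_i$. It therefore equals $\eta x_i$, and $x_i\le4n/\eta$. By induction this holds for every $i$. Hence $\eta\max_ix_i\le4n\max_ix_i$, so $x=0$ and $J^*(4\phi+1)=0$.

With budget $4\phi+1$ and $\rho=1/(3n)$, an $(R,C)$-algorithm thus returns an allocation with all $I_i^\infty<\frac12$. For every non-empty vertex set $T$, the vector $\frac12\mathbf 1_T$ is then not a subsolution. So some $i\in T$ has $d_T(i)-\frac12<u_i$, where $d_T(i)$ counts the arcs from $T$ to $i$. As $d_T(i)$ is a non-negative integer, $d_T(i)\le2u_i$.

Removing such vertices one at a time gives an order with at most

$$2\sum_iu_i\le2C(4\phi+1)\le10C\phi$$

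backward arcs. Trying every possible value of $\phi$ completes the reduction. ∎

## References

Bach F (2019) Submodular functions: from discrete to continuous domains. Math Program 175:419–459

Charikar M (2000) Greedy approximation algorithms for finding dense components in a graph. In: APPROX 2000, pp 84–95

Como G, Fagnani F, Durand S (2026) Intervention problems in the linear threshold model: a general formulation and new results. arXiv:2609.17146

Cordasco G, Gargano L, Rescigno AA, Vaccaro U (2015) Optimizing spread of influence in weighted social networks via partial incentives. arXiv:1512.06372

Dangerfield CE, Vyska M, Gilligan CA (2019) Resource allocation for epidemic control across multiple sub-populations. Bull Math Biol 81:1731–1759

Drakopoulos K, Ozdaglar A, Tsitsiklis JN (2014) An efficient curing policy for epidemics on graphs. arXiv:1407.2241

Even G, Naor J, Schieber B, Sudan M (1998) Approximating minimum feedback sets and multicuts in directed graphs. Algorithmica 20:151–174

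Guruswami V, Håstad J, Manokaran R, Raghavendra P, Charikar M (2011) Beating the random ordering is hard: every ordering CSP is approximation resistant. SIAM J Comput 40:878–914

Håstad J (2001) Some optimal inapproximability results. J ACM 48:798–859

Kudekar S, Richardson TJ, Urbanke RL (2011) Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. IEEE Trans Inf Theory 57:803–834

Lovász L (1983) Submodular functions and convexity. In: Mathematical programming: the state of the art. Springer, Berlin, pp 235–257

Ndeffo Mbah ML, Gilligan CA (2011) Resource allocation for epidemic control in metapopulations. PLoS One 6:e24577

OpenAI (2026) Constant-factor hardness of directed feedback vertex set. Preprint, github.com/openai/math

Ottaviano S, De Pellegrini F, Bonaccorsi S, Van Mieghem P (2018) Optimal curing policy for epidemic spreading over a community network with heterogeneous population. arXiv:1602.04679

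Preciado VM, Zargham M, Enyioha C, Jadbabaie A, Pappas GJ (2014) Optimal resource allocation for network protection against spreading processes. IEEE Trans Control Netw Syst 1:99–108

Rowthorn RE, Laxminarayan R, Gilligan CA (2009) Optimal control of epidemics in metapopulations. J R Soc Interface 6:1135–1144

Smith HL (1995) Monotone dynamical systems. American Mathematical Society, Providence

Wang W (2006) Backward bifurcation of an epidemic model with treatment. Math Biosci 201:58–71

Yedla A, Jian YY, Nguyen PS, Pfister HD (2014) A simple proof of Maxwell saturation for coupled scalar recursions. IEEE Trans Inf Theory 60:6943–6965
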